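# What the gates of a trained ReLU network hold: path features, hidden features, tangent features and frozen-gate training

Claude

*Autonomous unpublished manuscript*

## Abstract

Lakshminarayanan and Singh (2020a) argued from experiments that a deep ReLU network keeps its learnt features in its gates, and that gate adaptation drives generalisation. Their analysis of training needs gates that are independent of the weights, which excludes ReLU networks. We prove a quantitative form of their thesis without this independence.

We consider a wide network of fixed depth with Gaussian initialisation. An arbitrary algorithm moves it a Euclidean distance of order $B$ in the feature-learning scaling, after which it receives Gaussian noise of relative size $\tau>0$. Fourth-moment conditions exclude outlier neurons. We compare four classes of functions: linear functions of the path features, of the hidden features and of the tangent features, and the functions reached by further training with the gates frozen.

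With dense skip connections, the four classes agree up to error $\varepsilon$ and a change of radius that is polynomial in $B/(\tau\varepsilon)$. The polynomial does not depend on the width, the input dimension or the data. Without skip connections, the last three classes lie between two path kernels. It follows that training with frozen gates can fit only polynomially many orthogonal targets. It also follows that SGD on a freshly initialised dense network with copied gates recovers the loss of the original from polynomially many new examples.

## 1 Introduction

Let $\mu$ be a distribution of inputs on the unit sphere of $\mathbb R^{d_{in}}$, for instance the test distribution or the uniform distribution on a training set. Consider a ReLU network of depth $d\ge2$ and width $w$ at some stage of training. Two questions from Lakshminarayanan and Singh (2020a) concern its on/off patterns.

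1. *Are the features in the gates?* Retraining from scratch on copied gates works well in experiments. Exactly which functions do the gates make available?
2. *Must the gates adapt?* A deep network with frozen gates is still nonlinear in its weights. Can it learn new features?

**Gated networks:** Put $\sigma=\sqrt{2/w}$. A *gating* $G$ assigns a vector $G_l(x)\in\{0,1\}^w$ to each input $x$ and each layer $1\le l<d$. Together with weights $W$, it defines the following network.

| Stage | Definition |
|---|---|
| Input | $z_0=(x,1)$ |
| Pre-activation | $q_l=W(l)z_{l-1}\in\mathbb R^w$ |
| Layer output | $z_l=(\sigma\,G_l\odot q_l,\ Sz_{l-1})$ |
| Final output | $f_{G,W}=\sigma\,W(d)z_{d-1}$ |

In a *plain* network, $Sz$ is the last coordinate of $z$, which equals $1$ and supplies the biases. In a *dense* network, $Sz=z$, so each layer sees all earlier layers.

The ReLU network has weights $\Theta$ and gates $G_l=\mathbb 1\{q_l>0\}$. From now on $G$, $q_l$ and $z_l$ refer to this network, and $\hat y=f_{G,\Theta}$. Its effective weights are $\sigma\Theta$. An update of $\Theta$ with Frobenius norm $B\sqrt w$ moves them by $\sqrt2B$. This is the scale on which features are learnt (Yang and Hu, 2021), and such an update can flip a constant fraction of the gates.

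**Path features:** The path feature vector and the path kernel are

$$\phi(x)=(x,1)\otimes\bigotimes_{l<d}\big(1,\sigma G_l(x)\big),\qquad M(x,x')=(1+x\cdot x')\prod_{l<d}\big(1+\lambda_l(x,x')\big).$$

Here $\lambda_l(x,x')=\sigma^2G_l(x)\cdot G_l(x')$ is the overlap of active gates. The coordinates of $\phi$ are the paths of the dense network. Paths of the plain network cannot skip a layer. Their kernel is $M'=M'_{d-1}$, where $M'_0=1+x\cdot x'$ and $M'_l=1+\lambda_lM'_{l-1}$.

**Four ways to reuse a network:** Write $\operatorname{avg}_i$ for the average over the $w$ neurons of a layer. For a radius $R$, define the following classes.

- *Paths:* $\mathcal P(R)=\{v\cdot\phi:|v|\le R\}$. The same ball for $M'$ is $\mathcal P'(R)$.
- *Hidden features:* $\mathcal L(R)=\{v\cdot z_{d-1}:|v|\le R\}$.
- *Tangent features:* $\mathcal T(R)=\{\partial_V\hat y:\|V\|_F\le R\sqrt w\}$, where $\partial_V\hat y=\frac{d}{d\eta}f_{G,\Theta+\eta V}\big|_{\eta=0}$.
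- *Frozen-gate training:* $\mathcal F(R)$ consists of the networks $f_{G,\Theta+V}$ with $\|V\|_F\le R\sqrt w$ whose own pre-activations satisfy $\int\operatorname{avg}_i q_{l,i}^4\,d\mu\le R^4$ in every hidden layer.

Only the first class is defined by the input and the gates alone. The other three use the numerical values of the weights.

**Result I (Equivalence):** Suppose that the network is wide, was trained a bounded distance from Gaussian initialisation, carries a little fresh noise, and has no outlier neurons. If it is dense, each class approximately contains the other three after a polynomial increase of radius. If it is plain, $\mathcal L$, $\mathcal T$ and $\mathcal F$ lie between $\mathcal P'$ and $\mathcal P$ in the same sense (Theorem 2.3).

The usual expansion of $\hat y$ over paths does not give this. At Gaussian weights, its coefficient vector has norm of order $\sqrt{d_{in}w^{d-2}}$. Our radius involves neither $d_{in}$ nor $w$.

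**Result II (Gates must adapt):** In the same setting, frozen-gate training of polynomial radius fits only polynomially many of the $2^k$ parities on $k$ bits. With free gates, a polynomial radius suffices to represent each of them (Corollary 3.1).

**Result III (Gates suffice):** Copy the gates of such a network into a fresh dense network with a large output multiplier. SGD on polynomially many new examples then matches the original loss, for any convex Lipschitz loss (Corollary 3.2).

**Organisation:** Section 2 gives the assumptions, the two main lemmas and the theorem. Section 3 draws the consequences for gate adaptation. All proofs are in the appendix.

## 2 Information propagation with coupled gates and weights

Throughout, $C$ and $c$ denote constants that depend only on $d$ and may change from line to line. We write $\|\cdot\|$ for the norm of $L^2(\mu)$. The notation $\mathcal A\subset_\varepsilon\mathcal B$ means that every member of $\mathcal A$ is within $\varepsilon$ of $\mathcal B$ in this norm. The measure $\mu$ is fixed, and $w\ge d_{in}$.

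**Assumption 1.** For some $B\ge2$, $0\le s\le B$ and $0<\tau\le1$,

$$\Theta=s\Gamma+\Delta+\tau\Xi,\qquad \|\Delta\|_F\le B\sqrt w.$$

The arrays $\Gamma$ and $\Xi$ are standard Gaussian, and $\Xi$ is independent of $(\Gamma,\Delta)$.

The update $\Delta$ may depend on $\Gamma$ and on the data in any way. The assumption covers three cases.

- The network at initialisation, with $s=0$, $\Delta=0$ and $\tau=1$.
- Noisy SGD with bounded total drift. Here $\Xi$ is the noise of the last step, and earlier noise is merged into $s\Gamma$.
- Any bounded training procedure followed by a small perturbation. The perturbation changes $\hat y$ by at most $B^C\tau$, except with exponentially small probability.

**Assumption 2 (no outlier neurons).** Let $b_{l,i}=\sigma^{-1}\partial\hat y/\partial z_{l,i}$, $i\le w$, be the backward signals. For every $l<d$,

$$\int\operatorname{avg}_i\big(q_{l,i}^4+b_{l,i}^4\big)\,d\mu\le B^4.$$

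We call $\Theta$ *regular* if it has this property, which can be measured on the trained network. Its purpose is to stop a single neuron, whose weight in $M$ is only $O(1/w)$, from carrying a whole feature.

**Recovering the decoupling:** The weights of a ReLU network determine its gates. Nevertheless, they split into fresh noise, a bounded update, and a part that behaves almost as if it were independent of the gates.

**Lemma 2.1 (Approximate decoupling).** *Let Assumption 1 hold, and let $V$ be a random array with $\|V\|_F\le B\sqrt w$. Suppose that $(\Xi,\Xi^v)$ is a standard Gaussian pair of arrays, independent of $(\Gamma,\Delta,V)$. Put $W=\Theta+V+\tau\Xi^v$. Then*

$$W=c_1\Xi+c_2\Delta+c_3Y,\qquad 0\le c_j\le2(B/\tau)^2,$$

*where $Y$ has the following property. Fix $l$ and let $\mathcal S=(\Theta,W(1),\dots,W(l-1))$. Suppose that, for every value of $\mathcal S$, the function $F(\mathcal S,\cdot)\ge0$ is $\ell$-Lipschitz in Frobenius norm and has standard Gaussian mean at most $a$. Then*

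$$\mathbb E\,F(\mathcal S,Y(l))\le a+2\ell\,(B/\tau)\sqrt w.$$

**Sensitive gates:** The fresh noise is correlated with the gates. The next lemma, which concerns one neuron, confines the effect of this correlation to a scalar sensitivity $\psi$.

**Lemma 2.2.** *Let $\chi(q)$ be either $\mathbb 1\{q>0\}$ or $q^+=\max(q,0)$. Let $p\in L^2(\mu)$, and let $z(x),u(x)$ be vectors with $1\le|z|\le H$ and $|u|\le H$. For a standard Gaussian vector $\xi$, put $\chi_\xi(x)=\chi(p(x)+\tau\,\xi\cdot z(x))$.*

*For each $\theta\in(0,1]$ there is a function $\psi_\xi(x)\in[-1,1]$ such that the following hold for all $\|h\|\le1$, with $m_\xi=\int\chi_\xi\,u\,h\,d\mu$.*

*(i)* $\ \mathbb E(\xi\cdot m_\xi)^2\le cH^4(1+\|p\|^2)\sqrt\theta+16\theta^{-2}\Big(\mathbb E|m_\xi|^2+\mathbb E\big(\int\psi_\xi\,(z\cdot u)\,h\,d\mu\big)^2\Big).$

*(ii)* $\ \mathbb E\big|\int\psi_\xi\,z\,h\,d\mu\big|^2\le\mathbb E\big(\int\chi_\xi h\,d\mu\big)^2.$

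*(iii) If $\chi(q)=q^+$, then* $\ \mathbb E\big|\int\mathbb 1\{\chi_\xi>0\}\,z\,h\,d\mu\big|^2\le2H^2\theta+8(\tau\theta)^{-2}\,\mathbb E\big(\int\chi_\xi h\,d\mu\big)^2.$

The product $z\cdot u$ in (i) is the main obstacle. It is quadratic in the signals from below, whereas a path visits each layer at most once. Part (ii) shows that the neuron's own response $\chi_\xi$ already accounts for the factor $\psi_\xi z$. The proof therefore carries two statements up the network: $u$ is approximately linear in the path features, and $z\cdot u$ is approximately bilinear in $z$ and the path features.

**Theorem 2.3 (What the gates hold).** *There is $C=C(d)$ with the following property. Let Assumption 1 hold, let $0<\varepsilon\le\frac14$, put $N=(B/(\tau\varepsilon))^C$, and let $w\ge\max(d_{in},N)$. With probability at least $1-\varepsilon$:*

*(a) $\mathcal F(B)\subset_\varepsilon\mathcal P(N)$.*

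*(b) If $\Theta$ is regular, then $\mathcal L(B)\subset\mathcal T(B)\subset_\varepsilon\mathcal P(N)$.*

*(c) $\mathcal P(B)\subset_\varepsilon\mathcal L(N)$ for a dense network, and $\mathcal P'(B)\subset_\varepsilon\mathcal L(N)$ for a plain one. The same holds with $\mathcal T(N)$ on the right and, if $\Theta$ is regular, with $\mathcal F(N)$.*

*(d) If the network is dense and $\Theta$ is regular, then $\mathcal A(B)\subset_\varepsilon\mathcal B(N)$ for all $\mathcal A,\mathcal B\in\{\mathcal P,\mathcal L,\mathcal T,\mathcal F\}$.*

Parts (a) and (b) apply to both architectures. Part (d) relates the tangent kernel of a trained ReLU network to its path kernel in both directions. The relation is a polynomial equivalence, in place of the proportionality that holds for independent gates.

**Remark 2.4 (The noise cannot be removed).** *For $\tau=0$, part (b) fails already at $d=2$. There are regular networks, with $B$ an absolute constant, for which $\mathcal L(1)\subset_{0.01}\mathcal P(N)$ forces $N=\Omega(\sqrt{d_{in}})$.*

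## 3 Gate adaptation and generalisation

**Frozen gates learn no new features:** By Theorem 2.3(d), whatever frozen-gate training extracts from a regular dense network was already available to a linear read-out of polynomial norm. Free gates behave very differently, in both architectures.

**Corollary 3.1.** *Let $d_{in}=k$ and let $\mu$ be uniform on $\{\pm k^{-1/2}\}^k$. Under the hypotheses of Theorem 2.3, with $w\ge k+1$, the following hold with probability at least $1-\varepsilon$.*

*(i) At most $(B/(\tau\varepsilon))^C$ of the $2^k$ parity functions lie within $\frac12$ of $\mathcal F(B)$.*

*(ii) Every parity lies within $\frac12$ of a ReLU network with weights $\Theta+V$, where $\|V\|_F\le(kB)^C\sqrt w$.*

Part (i) can be applied with the radius of part (ii) in place of $B$, at a correspondingly larger width. The count remains polynomial in $k$. At initialisation, no added noise is involved. This is the comparison in Experiment 4 of Lakshminarayanan and Singh (2020a), where the frozen gates come from the very weights that are then trained. Part (ii) concerns representation only; we do not claim that SGD finds these networks.

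**The gates are a winning ticket:** Give a dense network the gates $G$ and fresh independent $\pm1$ weights, and multiply its output by a constant $a$. If the original network is dense, the architecture is unchanged.

**Corollary 3.2.** *Let $(x,y)$ have any distribution with input marginal $\mu$, and let the loss be convex and $1$-Lipschitz in the prediction. Under the hypotheses of Theorem 2.3, there are $a,T\le(B/(\tau\varepsilon))^C$ and a step size for which the following holds with probability at least $1-\varepsilon$ over $\Theta$ and the fresh weights.*

*If $\Theta$ is regular, run $T$ steps of SGD on all the fresh weights, with one new example per step. The expected test loss of a uniformly chosen iterate exceeds the test loss of $\hat y$ by at most $\varepsilon$.*

## 4 Related Work

Fiat, Malach and Shalev-Shwartz (2019) separated gates from weights. For one hidden layer, they showed that random gates compete with ReLU networks whose neurons stay close to initialisation. Mishkin, Sahiner and Pilanci (2022) relate gated and ReLU models at the same depth by convex methods. Theorem 2.3 allows any fixed depth and large changes of the gates.

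The path expansion appears in Snyder and Vishwanath (2018) and in Lakshminarayanan and Singh (2020a). The latter authors went on to show that the tangent kernel tends to a multiple of the path kernel when the weights are independent of the gates (2020b). They also described the product form of that kernel and the effect of skip connections (2021). Göring et al. (2026) argue that the sign patterns of trained networks are informationally sufficient. Empirical studies of kernels after training include Long (2021) and, for the comparison of hidden and tangent features, Qadeer et al. (2023). We know of no published width-free comparison of the four classes for trained deep networks.

Several tools are borrowed. The change of measure in Lemma 2.1 is the one used by Russo and Zou (2016) and by Xu and Raginsky (2017). The rotation in Lemma 2.2 is the Maurey–Pisier device (Pisier, 1986). Passing from operator inequalities to approximation is familiar from random features (Bach, 2017). The count in Corollary 3.1(i) is the standard argument against fixed kernels (Yehudai and Shamir, 2019; Daniely and Malach, 2020). The optimisation step in Corollary 3.2 is lazy training (Chizat, Oyallon and Bach, 2019; Cao and Gu, 2019).

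## 5 Conclusion

For wide networks of fixed depth under Assumptions 1 and 2, we have shown that:

(i) the path features capture the hidden features, the tangent features and every outlier-free result of bounded frozen-gate training, at polynomial cost;

(ii) with dense skip connections, the converse also holds;

(iii) frozen gates can fit only polynomially many orthogonal targets, while copied gates suffice to relearn the network.

The exponent $C(d)$ from our proof grows rapidly with depth. We have not derived Assumption 2 from the dynamics of a particular algorithm, and for plain networks a gap remains between $\mathcal P'$ and $\mathcal P$.

# Appendix

## A Conventions

**Norm bounds.** Every Gaussian weight matrix below has at most $w$ rows and $dw+1$ columns. Its operator norm is therefore at most $c\sqrt w$, except with probability $e^{-w/2}$. We discard these exceptions, so that all weight matrices have operator norm at most $cB\sqrt w$. Induction over the layers gives two facts.

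- For every gating, the norms of the layer outputs and the root mean squares of the pre-activations are at most $H=B^C$.
- Changing each matrix by at most $\alpha\sqrt w$ in operator norm, with $\alpha\le c$, changes $z_l$, $\sigma q_l$ and the output by at most $B^C\alpha$. This holds both for fixed gates and for ReLU gates.

Each conditional estimate is made on the event that the quantities held fixed obey these bounds.

Given the lower layers and $(\Gamma,\Delta)$, the variable $q_{l,i}(x)$ is Gaussian with standard deviation $\tau|z_{l-1}|\ge\tau$. Hence

$$\Pr\big(|q_{l,i}(x)|\le r\big)\le r/\tau.\tag{1}$$

**Domination.** A kernel is a function $K(x,x')=\langle k(x),k(x')\rangle$, where $k$ takes values in a separable Hilbert space. Put $K[h]=|\int k\,h\,d\mu|^2$. Products of kernels are pointwise. We write $K\preceq K'$ if $K[h]\le K'[h]$ for all $h$.

Fix $Q\ge B/\tau$. For random nonnegative functionals $I,I'$ of $h$, write $I\prec I'$ if there is $C=C(d)$ with the following property. For all $\varepsilon\le\frac14$ and $w\ge(Q/\varepsilon)^C$, with probability at least $1-\varepsilon$,

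$$I[h]\le\varepsilon+(Q/\varepsilon)^C\,I'[h]\qquad\text{for all }\|h\|\le1.$$

We use four rules.

**(D1)** The relation $\prec$ respects sums and factors $Q^C$. It is transitive: apply the first relation with error $\varepsilon/2$ and factor $N$, and the second with error $\varepsilon/(2N)$.

**(D2)** Suppose that $K[h]\le\eta\|h\|^2+NK'[h]$ for all $h$. Then, for any kernel $L$,

$$(KL)[h]\le\eta\sup_xL(x,x)\,\|h\|^2+N(K'L)[h].$$

Indeed, write $L(x,x')=\sum_jg_j(x)g_j(x')$ and use $(KL)[h]=\sum_jK[g_jh]$. In particular, $K\prec K'$ implies $KL\prec K'L$ when $L(x,x)\le Q^C$.

**(D3)** If $\mathbb E\|K-K'\|^2_{L^2(\mu\otimes\mu)}\le Q^Cw^{-1/3}$, then $K\prec K'$ and $K'\prec K$, by Markov's inequality. This applies to an average of $w$ conditionally independent kernels and its conditional mean, provided each kernel has mean squared norm at most $Q^C$.

**(D4)** Suppose that $K[h]\le\eta^2\|h\|^2+N^2K'[h]$ for all $h$. Then each $f=\langle v,k\rangle$ with $|v|\le1$ is within $\eta$ of some $\langle v',k'\rangle$ with $|v'|\le N$.

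To see this, note that the linear functional $(\eta h,\,N\int k'h\,d\mu)\mapsto\int fh\,d\mu$ has norm at most one. Its Riesz representative $(g,v'')$ satisfies $f=\eta g+N\langle v'',k'\rangle$.

We denote the kernel of $z_l$ by $Z_l$ and the kernel of $\sigma q_l^+$ by $A_l$. Thus $Z_l=A_l+Z_{l-1}$ for dense networks and $Z_l=A_l+1$ for plain ones. Put $M_0=Z_0$ and $M_l=(1+\lambda_l)M_{l-1}$, so that $M=M_{d-1}$.

## B Results in Section 2

### Proof of Lemma 2.1

Put $\Xi_1=\Xi+\Delta/\tau$ and $\Xi_2=\Xi^v+V/\tau$. Then $\Theta=s\Gamma+\tau\Xi_1$ and $W=\Theta+\tau\Xi_2$.

Given $(\Gamma,\Delta,V)$, the pair $(\Xi_1,\Xi_2)$ is a standard Gaussian shifted by $(\Delta,V)/\tau$. By convexity, the law of $(\Gamma,\Xi_1,\Xi_2)$ has relative entropy at most $wB^2/\tau^2$ with respect to the standard Gaussian law $\mathbb P_0$.

Define

$$c_3Y=s\Gamma-\frac{s^2}{\tau}\,\Xi_1+\tau\Xi_2,\qquad c_3^2=s^2+\frac{s^4}{\tau^2}+\tau^2.$$

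The decomposition then holds with $c_1=(s^2+\tau^2)/\tau$ and $c_2=c_1/\tau$.

Under $\mathbb P_0$, the matrix $Y(l)$ is standard Gaussian. It is uncorrelated with $\Theta(l)$ and with the variables of all other layers, so it is independent of $\mathcal S$. Gaussian concentration gives $\log\mathbb E_0e^{t(F-a)}\le t^2\ell^2/2$ for $t>0$. The Donsker–Varadhan inequality now yields

$$t\,\mathbb E(F-a)\le wB^2/\tau^2+t^2\ell^2/2.$$

Optimising over $t$ proves the lemma. ∎

### Proof of Lemma 2.2

Let $\xi'$ be an independent copy of $\xi$. The vectors

$$\xi_\theta=\cos\theta\,\xi+\sin\theta\,\xi',\qquad\zeta=-\sin\theta\,\xi+\cos\theta\,\xi'$$

are independent standard Gaussians. Given $\xi$, the value $\chi_{\xi_\theta}(x)$ depends on $\xi'$ only through $\xi'\cdot z(x)$. We can therefore define $\psi$ by

$$\mathbb E[\chi_{\xi_\theta}(x)\,\xi'\mid\xi]=\psi_\xi(x)\,z(x).$$

For the step function, the left side has norm at most one by Bessel's inequality. Since $|z|\ge1$, we get $|\psi|\le1$. For $q^+$, Gaussian integration by parts gives

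$$\psi_\xi=\tau\sin\theta\,\Pr(\chi_{\xi_\theta}>0\mid\xi)\in[0,1].\tag{2}$$

*Part (ii).* We have $\int\psi_\xi zh\,d\mu=\mathbb E[\xi'\int\chi_{\xi_\theta}h\,d\mu\mid\xi]$. Apply Bessel's inequality to the coordinates of $\xi'$, and take expectations.

*Part (iii).* A half-space separates $\xi$ from $\xi_\theta$ with probability at most $\theta/\pi$. Indeed, $t\mapsto\xi_t\cdot z$ is a sinusoid with uniform phase, and it crosses any level at most twice per period.

By (2), at each $x$ the gate $\mathbb 1\{\chi_\xi>0\}$ is therefore within $\sqrt\theta$ of $\psi_\xi/(\tau\sin\theta)$ in $L^2(\xi)$. Part (iii) follows from Minkowski's inequality, part (ii) and $\sin\theta\ge\theta/2$.

*Part (i).* For both choices of $\chi$ and each $x$, the $L^4$ norm of $\chi_\xi-\chi_{\xi_\theta}$ is at most $cH\theta^{1/4}$. The $L^4$ norm of $\chi_\xi$ is at most $cH(1+|p(x)|)$, and that of $(\xi-\xi_\theta)\cdot u$ is at most $cH\theta$. The Hölder and Minkowski inequalities give

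$$\big\|\xi\cdot m_\xi-\mathbb E[\xi_\theta\cdot m_{\xi_\theta}\mid\xi]\big\|_{L^2}\le\big\|\xi\cdot m_\xi-\xi_\theta\cdot m_{\xi_\theta}\big\|_{L^2}\le cH^2\theta^{1/4}(1+\|p\|).$$

Next use the identity $\sin\theta\,\xi_\theta=\xi'-\cos\theta\,\zeta$. The definition of $\psi$ and the independence of $\zeta$ and $\xi_\theta$ give

$$\mathbb E[\xi'\cdot m_{\xi_\theta}\mid\xi]=\int\psi_\xi\,(z\cdot u)\,h\,d\mu,\qquad\mathbb E(\zeta\cdot m_{\xi_\theta})^2=\mathbb E|m_\xi|^2.$$

Combine these by the triangle inequality and square. ∎

### One layer

In Lemmas B.1 and B.2, $W$ is as in Lemma 2.1.

**Lemma B.1.** *Fix $l<d$ and write $z=z_{l-1}$, $Z=Z_{l-1}$ and $q_i=q_{l,i}$. Let $u(x)$ be a vector of norm at most $H$ that is determined by the first $l-1$ layers of $\Theta$ and $W$. Let $U$ be the kernel of $u$, and let $R$ be the kernel of the scalar $z\cdot u$.*

*Suppose that $U\prec L$ and $R\prec ZL$, where $L$ is a kernel with $L(x,x)\le Q^C$. For the rows $W_i$ of $W(l)$, put*

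$$I_\chi[h]=\operatorname{avg}_i\Big|\int\chi(q_i)\,(W_i\cdot u)\,h\,d\mu\Big|.$$

*Then $I_\chi\prec\lambda_lL$ when $\chi$ is the step function, and $I_\chi\prec A_lL$ when $\chi(q)=q^+$.*

**Proof.** Put $K(x,x')=\operatorname{avg}_i\chi(q_i(x))\chi(q_i(x'))$, which is $\lambda_l/2$ or $A_l/2$. Put $m_i=\int\chi(q_i)uh\,d\mu$, so that $\operatorname{avg}_i|m_i|^2=(KU)[h]$. By Lemma 2.1,

$$I_\chi[h]\le2Q^2\operatorname{avg}_i\big(|\Delta_i\cdot m_i|+|Y_i\cdot m_i|+|\Xi_i\cdot m_i|\big).\tag{3}$$

Let $\mathcal H=\{h:\|h\|\le1,\ (KU)[h]\le\delta^2\}$. Cauchy–Schwarz over $i$ gives $I_\chi\le Q^C$ on the whole unit ball. So $I_\chi[h]\le Q^C\delta^{-2}(KU)[h]$ outside $\mathcal H$. On $\mathcal H$ we bound the three terms of (3) in turn.

*The update.* Cauchy–Schwarz gives $\operatorname{avg}_i|\Delta_i\cdot m_i|\le B\delta$.

*The decoupled part.* The set $\mathcal H$ and the vectors $m_i$ are determined by $\mathcal S$. The function $F=\sup_{h\in\mathcal H}\operatorname{avg}_i|Y_i\cdot m_i|$ is $(\delta/\sqrt w)$-Lipschitz in $Y(l)$. We set $F=0$ if $\mathcal S$ violates the norm bounds.

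To bound its Gaussian mean, let the $Y_i$ be independent standard Gaussians. Put $e_i'=1+\|\chi(q_i)\|^2$, so that $\operatorname{avg}_ie_i'\le2H^2$. The form $\operatorname{avg}_i(Y_i\cdot m_i)^2/e_i'$ comes from an average of independent kernels, each with mean squared norm at most $3H^4$. On $\mathcal H$ its mean is at most $\delta^2$. By Cauchy–Schwarz, the Gaussian mean of $F$ is thus at most $2H(\delta^2+2H^2/\sqrt w)^{1/2}$.

Lemma 2.1 gives $\mathbb EF\le Q^C\delta$ once $w\ge\delta^{-4}$. Hence $F\le Q^C\delta/\varepsilon$ with probability at least $1-\varepsilon/2$.

*The fresh noise.* Condition on $\Gamma,\Delta,V$ and the noise of the lower layers. Then $q_i=p_i+\tau\,\Xi_i\cdot z$, where $p_i,z,u$ are fixed and the rows $\Xi_i$ are independent standard Gaussians. Put $e_i=1+\|p_i\|^2$, and define two kernels by

$$J[h]=\operatorname{avg}_i\frac{(\Xi_i\cdot m_i)^2}{e_i},\qquad K^\circ[h]=\operatorname{avg}_i\frac{\big(\int\chi(q_i)h\,d\mu\big)^2}{e_i}.$$

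Note that $K^\circ\preceq K$. By Cauchy–Schwarz, $\operatorname{avg}_i|\Xi_i\cdot m_i|\le\delta+Q^CJ[h]/\delta$. Taking $\delta=(\varepsilon/Q)^C$, we have so far proved

$$I_\chi\prec KU+J.\tag{4}$$

Let $\bar J$ and $\bar K$ be the conditional means of $J$ and $K^\circ$. Since $|\chi(q_i)|\le1+|p_i|+|\Xi_i\cdot z|$, Minkowski's inequality gives

$$\mathbb E\|\chi(q_i)\,(\Xi_i\cdot u)\|^4+\mathbb E\|\chi(q_i)\|^4\le cH^8e_i^2.$$

Hence $J\prec\bar J$ and $\bar K\prec K^\circ$, by (D3).

Apply Lemma 2.2 to each neuron, and put $D(x,x')=\operatorname{avg}_i\mathbb E[\psi_{i,\xi}(x)\psi_{i,\xi}(x')]/e_i$. Then $D(x,x)\le1$. Parts (i) and (ii) give

$$\bar J[h]\le cH^4\sqrt\theta+16\theta^{-2}(\bar KU+DR)[h],\qquad DZ\preceq\bar K.$$

Use the two hypotheses with error $\eta$ and factor $N=(Q/\eta)^C$. By (D2),

$$(\bar KU+DR)[h]\le Q^C\eta+N(\bar KL+DZL)[h]\le Q^C\eta+2N(\bar KL)[h].$$

Choose first $\theta$ and then $\eta$ polynomially small. This gives $\bar J\prec\bar KL$. Consequently $J\prec\bar KL\prec K^\circ L\preceq KL$. Also $KU\prec KL$ by (D2). The lemma now follows from (4). ∎

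### All layers

**Lemma B.2.** *Let $1\le t\le Q$. Define $u_0=z_0$ and*

$$u_l=\big(\sigma\,\kappa_l\odot G_l\odot W(l)u_{l-1},\ Su_{l-1}\big),\qquad\kappa_{l,i}=\mathbb 1\{\|W_i(l)\cdot u_{l-1}\|\le t\}.$$

*The masks $\kappa_l$ switch off at most a fraction $H^2/t^2$ of each layer, and the kernel $U_l$ of $u_l$ satisfies $U_l\prec M_l$.*

**Proof.** The first claim is Markov's inequality. Let $R_l$ be the kernel of $z_l\cdot u_l$. We prove by induction that

$$U_l\prec M_l\qquad\text{and}\qquad R_l\prec Z_lM_l.$$

For $l=0$ we have $U_0=M_0$ and $R_0=4\preceq4Z_0M_0$.

For the inductive step, use Lemma B.1 with $u=u_{l-1}$ and $L=M_{l-1}$. Every retained neuron satisfies $|\int G_{l,i}(W_i\cdot u)h\,d\mu|\le t$. So, with $\chi$ the step function,

$$U_l[h]\le2t\,I_\chi[h]+U_{l-1}[h].$$

Hence $U_l\prec\lambda_lM_{l-1}+M_{l-1}=M_l$.

Next,

$$z_l\cdot u_l=2\operatorname{avg}_i\kappa_{l,i}\,q_{l,i}^+\,(W_i\cdot u)+Sz_{l-1}\cdot Su_{l-1}.$$

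With $\chi(q)=q^+$, the integral of the first term against $h$ has absolute value at most $2I_\chi[h]\le Q^C$. Its square is therefore at most $Q^CI_\chi[h]$, which is dominated by $A_lM_{l-1}$.

The second term equals $z_{l-1}\cdot u_{l-1}$ in a dense network and $1$ in a plain one. Thus $R_l$ is dominated by $(A_l+Z_{l-1})M_{l-1}$ or by $(A_l+1)M_{l-1}$, respectively. In both cases this is $Z_lM_{l-1}\preceq Z_lM_l$. ∎

Lemma B.2 needs $V$ to be independent of the noise $\Xi$, but further training sees that noise. We remove the restriction by resampling a small part of it. Say that a gating $\tilde G$ is *$\gamma$-close* to $G$ if $\int\operatorname{avg}_i|\tilde G_{l,i}-G_{l,i}|\,d\mu\le\gamma$ for every $l$.

**Lemma B.3.** *Let $V$ be any random array with $\|V\|_F\le B\sqrt w$, possibly dependent on $\Xi$. Let $\gamma\le\frac14$ and $w\ge N=(B/(\tau\gamma))^C$. With probability at least $1-\gamma$, there is a gating $\tilde G$, $\gamma$-close to $G$, such that $f_{\tilde G,\Theta+V}$ is within $\gamma$ of $\mathcal P(N)$.*

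**Proof.** Let $\Xi^*$ and $\Xi^v$ be new independent standard Gaussian arrays. For a small angle $\alpha$, put

$$\Theta^*=s\Gamma+\Delta+\tau(\cos\alpha\,\Xi+\sin\alpha\,\Xi^*),\qquad W=\Theta^*+V+\tau\sin\alpha\,\Xi^v.$$

Stars mark quantities of the ReLU network $\Theta^*$. This network satisfies Assumption 1 with $2B$ in place of $B$, Gaussian part $s\Gamma+\tau\cos\alpha\,\Xi$, and noise level $\tau\sin\alpha$. Its fresh noise $\Xi^*$ is independent of that Gaussian part, $\Delta$ and $V$ jointly.

Apply Lemma B.2 to it, with $t=2H/\sqrt\gamma$ and $Q=2Bt/(\tau\sin\alpha)$, and let $\tilde G=\kappa\odot G^*$. By (D4), with probability at least $1-\gamma/4$, the function $f_{\tilde G,W}$ is within $\gamma/4$ of a ball of the kernel $M^*$. The radius of the ball is at most $(B/(\tau\alpha\gamma))^C$. It remains to compare the starred and unstarred objects.

*Weights.* The matrices of $W$ and $\Theta+V$ differ by at most $c\alpha\sqrt w$ in operator norm. Hence $|f_{\tilde G,W}-f_{\tilde G,\Theta+V}|\le B^C\alpha$.

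*Gates.* Likewise, $\operatorname{avg}_i(q_{l,i}-q^*_{l,i})^2\le B^C\alpha^2$. A gate can change only if $|q_{l,i}|\le\sqrt\alpha$ or $|q_{l,i}-q^*_{l,i}|>\sqrt\alpha$. By (1), the expected fraction of changed gates is at most $\sqrt\alpha/\tau+B^C\alpha$. Take $\alpha=(\tau\gamma/B)^C$. Then $\tilde G$ is $\gamma$-close to $G$ with probability at least $1-\gamma/4$, and the error from the weights is at most $\gamma/4$.

*Kernels.* In $\lambda_l$ and $\lambda_l^*$, replace the step function by a ramp of width $r$. By (1), this changes each entry by at most $cr/\tau$ in mean square.

Given $(\Gamma,\Delta)$, an entry of the ramp kernel is a $B^C/(r\sqrt w)$-Lipschitz function of the noise array, on the set where the norm bounds hold. Extend it to a function that is globally Lipschitz with the same constant. The starred and unstarred entries are values of this one function at two standard Gaussian arrays. The Gaussian Poincaré inequality gives

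$$\mathbb E\|\lambda_l-\lambda_l^*\|^2_{L^2(\mu\otimes\mu)}\le cr/\tau+B^C/(r^2w).$$

Take $r=w^{-1/3}$. Since $0\le\lambda_l,\lambda_l^*\le2$, rule (D3) gives $M^*\prec M$. A second use of (D4) transfers the approximation to $\mathcal P(N)$. ∎

**Lemma B.4.** *Let $\tilde G$ be $\gamma$-close to $G$, and let $W$ be any weights obeying the norm bounds. If the pre-activations of $f_{G,W}$ satisfy $\int\operatorname{avg}_iq_{l,i}^4\,d\mu\le B^4$ in each layer, then*

$$\|f_{G,W}-f_{\tilde G,W}\|\le B^C\gamma^{1/4}.$$

*If its backward signals satisfy the same bound, then also $\|\partial_Vf_{G,W}-\partial_Vf_{\tilde G,W}\|\le B^C\gamma^{1/4}$ for all $\|V\|_F\le B\sqrt w$.*

**Proof.** In this proof, $q,z,b$ belong to $f_{G,W}$, and tildes refer to $f_{\tilde G,W}$. We have

$$\sigma(G_l\odot q_l-\tilde G_l\odot\tilde q_l)=\sigma(G_l-\tilde G_l)\odot q_l+\sigma\tilde G_l\odot W(l)(z_{l-1}-\tilde z_{l-1}).$$

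By Cauchy–Schwarz, the first term has $L^2(\mu)$ norm at most $\sqrt2B\gamma^{1/4}$. Induction gives $\|z_l-\tilde z_l\|\le B^C\gamma^{1/4}$, which proves the first claim.

The gradient of the output with respect to $z_l$ has the form $(\sigma b_l,\beta_l)$. The gradient with respect to $z_{l-1}$ is then $\sigma W(l)^\top(\sigma G_l\odot b_l)+S^\top\beta_l$. The same induction, run downwards, gives $\|\sigma(G_l\odot b_l-\tilde G_l\odot\tilde b_l)\|\le B^C\gamma^{1/4}$. Finally,

$$\partial_Vf_{G,W}=\sigma V(d)z_{d-1}+\sum_{l<d}(\sigma G_l\odot b_l)\cdot\sigma V(l)z_{l-1},$$

and each factor is bounded pointwise by $B^C$. The second claim follows. ∎

### Proof of Theorem 2.3

For (a) and (b), the admissible arrays $V$ form a compact set, and the distance to $\mathcal P(N)$ is continuous in $V$. Choose a worst $V$ as a measurable function of $\Theta$, with $V=0$ if none is admissible. It suffices to treat this one random array.

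*(a)* Apply Lemma B.3 with $\gamma=(\varepsilon/B)^C$. Then apply the first part of Lemma B.4 with $W=\Theta+V$.

*(b)* Directions supported on the last layer show that $\mathcal L(R)\subset\mathcal T(R)$ for every $R$.

For the second inclusion, apply Lemma B.3 to $\eta V$, with $0<\eta<1$. For fixed gates, the output is a polynomial in $\eta$ with coefficients bounded by $B^C$. Together with Lemma B.4 for $W=\Theta$, this gives

$$\big\|f_{\tilde G,\Theta+\eta V}-\hat y-\eta\,\partial_V\hat y\big\|\le B^C(\eta^2+\gamma^{1/4}).$$

Take $\gamma=\eta^8$. Then $\hat y+\eta\,\partial_V\hat y$ is within $B^C\eta^2$ of a path ball of polynomial radius. So is $\hat y\in\mathcal F(B)$, by (a) with error $\eta^2$. Subtract, divide by $\eta$, and take $\eta=\varepsilon/B^C$.

*(c)* Condition on $(\Gamma,\Delta)$ and the layers below $l$. Let bars denote conditional means. Averaging Lemma 2.2(iii) over the neurons gives $\bar\lambda_lZ_{l-1}\prec\bar A_l$. Rule (D3) gives $\lambda_l\prec\bar\lambda_l$.

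By the Gaussian Poincaré inequality,

$$\operatorname{Var}\big(q_{l,i}^+(x)\,q_{l,i}^+(x')\big)\le2H^2\,\mathbb E\big(q_{l,i}(x)^2+q_{l,i}(x')^2\big).$$

The average of the right side over $i$ is at most $B^C$, so (D3) also gives $\bar A_l\prec A_l$. Therefore $\lambda_lZ_{l-1}\prec A_l$.

Induction now yields, for dense and plain networks respectively,

$$M_l\prec Z_{l-1}+\lambda_lZ_{l-1}\prec Z_l,\qquad M_l'\prec1+\lambda_lZ_{l-1}\prec Z_l.$$

Rule (D4) gives the inclusions in $\mathcal L(N)$, and hence in $\mathcal T(N)$. Replacing the last layer of $\Theta$ leaves all hidden pre-activations unchanged. So $\mathcal L(N)\subset\mathcal F(N+cB)$ when $\Theta$ is regular.

*(d)* By (a) and (b), every class of radius $B$ is approximately contained in $\mathcal P(N)$. Assumption 1 remains true with $N$ in place of $B$, so (c) applies at radius $N$. Compose the inclusions, divide the allowed error and failure probability among them, and increase $C$. ∎

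### Proof of Remark 2.4

Take $d=2$, $s=1$ and $\tau=0$. Let $\Delta$ cancel two columns of $\Gamma(1)$: the one acting on the first input coordinate, and the bias column. With high probability $\|\Delta\|_F\le2\sqrt w$, and the network is regular for a constant $B$. If the norm bound fails, set $\Delta=0$.

Let $x=(t,\sqrt{1-t^2}\,\omega)$, where $\omega$ is uniform on the unit sphere of $\mathbb R^{d_{in}-1}$. Independently, let $t$ take the values $0,\frac35,-\frac35$ with probabilities $\frac12,\frac14,\frac14$. Put $h=1$ if $t=0$, and $h=-1$ otherwise. Then $\mathbb Eh=\mathbb E[ht]=0$ and $\mathbb E[h\sqrt{1-t^2}]=\frac1{10}$.

The gates depend only on $\omega$. Bessel's inequality therefore gives

$$M[h]=\tfrac1{100}\big|\mathbb E\,[\omega\otimes(1,\sigma G_1)]\big|^2\le\frac{3}{100(d_{in}-1)}.$$

The function $\operatorname{avg}_iq_{1,i}^+$ belongs to $\mathcal L(1)$. Its inner product with $h$ tends to $1/(10\sqrt{2\pi})>0.03$ as $w\to\infty$. For large $w$, any $0.01$-approximation from $\mathcal P(N)$ thus forces $N\sqrt{M[h]}\ge0.02$. ∎

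## C Results in Section 3

### Proof of Corollary 3.1

*(i)* Let the parity $\pi$ be within $\frac12$ of $\mathcal F(B)$. By Theorem 2.3(a), it is within $\frac34$ of some $g\in\mathcal P(N)$. Then $\frac14\le\int g\pi\,d\mu\le N\sqrt{M[\pi]}$.

The parities are orthonormal, so $\sum_\pi M[\pi]\le\sup_xM(x,x)\le2\cdot3^{d-1}$. At most $32\cdot3^{d-1}N^2$ parities can therefore qualify.

*(ii)* A parity $\pi$ is a function of the sum of its coordinates, and this sum takes at most $k+1$ values. By linear interpolation, $\pi+2$ is a combination of $k+1$ ReLU neurons whose weights are polynomial in $k$.

Copy each of these neurons $\lfloor w/(k+1)\rfloor$ times in the first layer. Let every neuron of each later hidden layer reproduce the positive value $\pi+2$, by averaging over copies. This gives weights $V^0$ with $\|V^0\|_F\le(2k)^C\sqrt w$ that compute $\pi+2$. They use no biases or skips after the first layer.

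Use the hidden weights $\Theta+\rho V^0$ and the output weights $\rho^{-(d-1)}V^0(d)$, and subtract $2$ through the output bias. By induction, $\rho^{-l}q_l$ differs from its value in the network $V^0$ by at most $(kB)^C/\rho$ in root mean square. A polynomially large $\rho$ thus gives output error at most $\frac12$. The total change of weights is at most $(kB)^C\sqrt w$. ∎

### Proof of Corollary 3.2

Let $\Theta^v$ be the fresh weights, $z_l^v$ the layer outputs, and $Z_l^v$ their kernels. Given the gates and the lower layers, $Z_l^v(x,x')$ has mean $(1+\lambda_l)Z_{l-1}^v$ and variance at most $12|z^v_{l-1}(x)|^2|z^v_{l-1}(x')|^2/w$. Induction gives

$$\mathbb E|z_l^v|^4\le c,\qquad\mathbb E\|Z^v_{d-1}-M\|^2_{L^2(\mu\otimes\mu)}\le c/w.$$

Thus $M\prec Z^v_{d-1}$. For regular $\Theta$ we have $\hat y\in\mathcal F(B)$. Theorem 2.3(a) and (D4) then provide $v^*$ with $|v^*|\le N=(B/(\tau\varepsilon))^C$ and $\|\hat y-v^*\cdot z^v_{d-1}\|\le\varepsilon/4$.

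Write the weights as $\Theta^v+\vartheta/(a\sigma)$, and let $F_\vartheta$ be $a$ times the network output. SGD in $\vartheta$ is SGD on the weights with a rescaled step size. Except with exponentially small probability, the matrices of $\Theta^v$ have operator norm at most $c\sqrt w$. Multilinearity then gives

$$|\nabla F_\vartheta|\le c,\qquad\|\nabla^2F_\vartheta\|_{op}\le c/a\qquad\text{for }|\vartheta|\le a.$$

Let $\vartheta^*$ equal $v^*$ in the last layer and zero elsewhere. Then $F_{\vartheta^*}=F_0+v^*\cdot z^v_{d-1}$, and $\mathbb E\|F_0\|^2\le ca^2/w$.

Start at $\vartheta_0=0$ with step size $N/(c\sqrt T)$, and let $a\ge N\sqrt T$. All iterates satisfy $|\vartheta_t|\le N\sqrt T$. Let $\ell_t$ be the loss on the $t$-th example, and let $g_t$ be the stochastic gradient. Convexity of the loss and the Hessian bound give

$$\ell_t(F_{\vartheta_t})-\ell_t(F_{\vartheta^*})\le g_t\cdot(\vartheta_t-\vartheta^*)+cN^2T/a.$$

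Telescoping $|\vartheta_t-\vartheta^*|^2$ bounds the average of the first term by $cN/\sqrt T$. Each example is new, so in expectation the left side is a difference of test losses.

Choose $T$, then $a$, and then the lower bound on $w$, each polynomially large. The terms $cN/\sqrt T$, $cN^2T/a$ and $\|F_0\|$ are then each at most $\varepsilon/4$, the last by Markov's inequality. Adding the approximation error proves the claim. ∎
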